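\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Information-Optimal Emulation of Noisy Federated Learning Methods by Scalar Exchanges over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) over wireless links is limited by the length of the vectors that devices exchange. Recent zero-order and first-order methods replace these vectors with one or two scalars per round. This raises the question of how much of full-gradient training can be done with scalars, and in how many rounds. In this paper, we answer it for every method that averages bounded vectors and adds Gaussian noise, with no convexity, smoothness or low-rank assumption. The whole training trajectory can be reproduced in distribution by aggregating one linear measurement at a time. Up to a squared logarithm, the required number of rounds equals the mutual information between the data and the trajectory. The overhead does not depend on the model dimension or on the number of devices. We also give an exact version, whose cost is proportional to the total squared clipping level. This second cost is attained, up to logarithms, over unknown fading with arbitrary timing offsets.
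\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a common model by repeatedly sending update vectors to a server. Over-the-air computation lets all devices share one resource, but $T$ training steps on a model of dimension $d$ still take $dT$ channel uses. A more radical option is to send only scalars. Each device measures its loss along a shared random direction, and the server returns a single number \cite{Mhanna,FedScalar,DeComFL,FeedSign}. Assaad, Nehme and Debbah \cite{AND} showed that this can be done without channel state information (CSI), even when some devices are one slot late. Their server multiplies a superposed pilot by a superposed data symbol. They state a rate $O(1/\sqrt K)$ after $K$ rounds for a zero-order (ZO) and a first-order (FO) method, and compare it with the rate of full-gradient training.

That comparison leaves the main question open. The constants in the rate grow with $d$, so shorter rounds need not mean less communication. Moreover, a small gradient norm is only one of the things that training should deliver. One would also like to keep the solution selected by a full-gradient method, its test error, and its sampling or privacy properties. Can scalar rounds do all of this, and at what price?

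In this paper, we settle the question for \emph{noisy} methods, in which the averaged vector is perturbed by Gaussian noise. These include analog over-the-air FL with channel inversion, differentially private training and Langevin dynamics, with any momentum rule or local steps. Instead of designing another optimizer, we generate the trajectory of the given one, with the correct probability law, from scalar rounds. Our results are as follows.
\begin{itemize}
\item For any known distribution of the data, let $I$ be the mutual information between the data and the trajectory. Then $O((1+I)\Lambda^2)$ scalar rounds suffice, where $\Lambda$ is a logarithm that involves neither $d$ nor the number of devices. Every protocol needs at least $I-1$ nats (Theorem~\ref{th-info}).
\item If no data distribution is known, an explicit protocol achieves the same bound with $I$ replaced by the energy $\cE$ of the averaged updates, measured relative to the noise (Theorem~\ref{th-energy}).
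\item If $\cB$ is the bound on $\cE$ given by the clipping levels, the law can be reproduced \emph{exactly} in $O(1+\cB)$ noisy scalar rounds, however large $d$ and $T$ are (Theorem~\ref{th-exact}).
\item The pilot and data rounds of \cite{AND} attain the cost $1+\cB$ up to logarithms, with no CSI and with arbitrary timing offsets (Theorem~\ref{th-blind}).
\end{itemize}
For gradient methods on smooth losses, two-point function evaluations can replace all derivatives at no cost in rounds.

The works \cite{CORE,Yue,DeComFL,Peng} obtain weak dimension dependence for particular scalar methods under conditions on the Hessian spectrum. Noncoherent estimators are studied in \cite{Wen,Dahl}, worst-case rates over a Gaussian channel in \cite{Jha}, and sketches for private averaging in \cite{Chen}. These results control an optimization or estimation error, and do not reproduce a given method.

Channel simulation does reproduce a law at a cost close to its mutual information \cite{LiElGamal}, but its encoder must know that law. In FL it has been applied to each device and each step separately \cite{Isik,PPR}. One then pays for every step and for the local updates, which need not be small when their average is.

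The closest results come from interactive compression. Barak, Braverman, Chen and Rao \cite{BBCR} compress two-party protocols to their external information, up to polylogarithmic factors. Braverman and Mao \cite{BM} simulate $T$ uses of a binary channel of bias $\epsilon$ with $O(\epsilon^2T)$ bits. In both, the speaker knows the law of the next message. In our problem no party knows that law, or even how informative the next message is. With many parties speaking in turn, compression to the information cost is false in general \cite{BO}.

We borrow several ideas. Cutting an interaction into pieces of constant divergence is from \cite{BBCR}, and recursing to a less noisy channel is from \cite{BM}. Rejection sampling of diffusion paths with Poisson tests is from \cite{BR}. We also use the correction of acceptance tests for Gaussian errors \cite{CD}, Bernoulli factories \cite{Huber}, sampling from linear sketches \cite{MW}, and the splitting of a Gaussian channel in time \cite{Theis}. The step that makes these work for a distributed sum is to end each piece at a Poisson mark driven by the unknown energy. With suitable mark rates, the energy cancels from the likelihood ratio. What remains is linear in the updates, so one aggregated scalar decides whether a whole piece of trajectory is accepted.

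\section{System Model and FL Algorithms}

\subsection{System Model}

There are $N$ devices and one server. The variable $S_i$ contains the data of device $i$ and its private random choices, such as minibatches, drawn in advance. We write $S=(S_1,\dots,S_N)$.

A \emph{reference method} has $T$ steps. In step $t$, device $i$ computes a vector $u_{i,t}=u_{i,t}(S_i;w_1,\dots,w_{t-1})\in\R^d$, which may be any measurable function of its arguments. The server then publishes
\begin{equation}\label{ref}
w_t=u_t+Z_t,\qquad u_t=\frac1N\sum_{i=1}^N u_{i,t},
\end{equation}
where the $Z_t\sim\cN(0,I_d)$ are independent. We call $w=(w_1,\dots,w_T)$ the trajectory. The models are public functions of $w$. For example, noisy stochastic gradient descent on losses $f_i$ corresponds to
\begin{equation}\label{sgd}
u_{i,t}=\nabla f_i(\theta_{t-1},\xi_{i,t})/\sigma_t,\qquad
\theta_t=\theta_{t-1}-\eta_t\sigma_t w_t .
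\end{equation}
Bounds $\|u_{i,t}\|\le\beta_t$ are known (Assumption~\ref{as-bound}).

As in \cite{AND}, all parties share randomness that is independent of $S$. An object is \emph{public} if it is determined by this randomness and the past broadcasts. In a \emph{scalar round}, there are a public candidate trajectory $w'$ and public vectors $\phi_1,\dots,\phi_T$. Device $i$ sends $x_i$ and the server observes $y$, where
\begin{equation}\label{round}
x_i=\sum_{t=1}^T\langle u_{i,t}(S_i;w'_{<t}),\phi_t\rangle,\qquad
y=\frac1N\sum_{i=1}^N x_i+z,\quad z\sim\cN(0,1).
\end{equation}
Public constants may be added at either end. The server then broadcasts $0$, $1$ or ``continue'', which takes two bits. For (\ref{sgd}), $x_i$ is a sum of directional derivatives. Section~\ref{sec-blind} implements these rounds over unknown fading.

Consider a protocol with $K$ rounds and a public output $\hat w$. It is a \emph{$\delta$-emulation} if, for every $S$, it can be coupled with a run $w$ of (\ref{ref}) so that $\hat w=w$ outside an event $\cF$ of probability at most $\delta$. Its \emph{cost} is $\E[K\one_{\cF^c}]$. Thus the probability of any statement about the trained models changes by at most $\delta$. An emulation with $\delta=0$ is \emph{exact}.

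\subsection{Algorithm 1}

We embed the trajectory in a continuous path $W$ in $\R^{d+1}$, with $W_0=0$. The vector $w_t$ consists of the first $d$ coordinates of $W_t-W_{t-1}$. For $r\in(t-1,t]$, define the drift
\[
v_r=(u_t,p_t).
\]
The last coordinate is a public padding. For $t\le T$, we take $p_t=\beta_t$ in \emph{version A} and $p_t=0$ in \emph{version B}. For $t>T$, we take $u_{i,t}=0$ and $p_t=\beta_t=1$ in both versions. If $dW_r=v_r\,dr+dB_r$ for a standard Brownian motion $B$, then $w$ has the law (\ref{ref}).

Suppose that the path has been built up to time $s$. For a continuation, put
\[
M_r=\int_s^r\langle v,dW\rangle,\qquad A_r=\int_s^r\|v_q\|^2\,dq .
\]
Given $\kappa\ge0$ and $\lambda>0$, continue the path with drift $\kappa v$. Stop at the first time $\tau$ at which $\lambda A_\tau=X$, where $X$ is an independent exponential variable of mean one. Equivalently, given the continuation, $\tau$ is the first point of a Poisson process of intensity $\lambda\|v_r\|^2$. We call $\tau$ the first \emph{mark}, and denote by $\Pi(\kappa,\lambda)$ the law of the stopped continuation.

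Algorithm~\ref{alg1} samples $\Pi(\kappa,3\kappa^2)$. It uses the constants $a_0=\frac67e^{9/2}$ and $a_1=2e^{-7/2}$. Since $v$ is piecewise constant, $\kappa M_\tau$ is a measurement of the form (\ref{round}) plus a public term. The emulation calls \textsc{Extend}$(1)$ until the path reaches time $T$, and then outputs its increments.

\begin{algorithm}[h]
\caption{\textsc{Extend}$(\kappa)$}\label{alg1}
{\bfseries Input:} a public path up to time $s$, and $\kappa>0$
\begin{algorithmic}[1]
\REPEAT
\STATE Publicly choose a \emph{light} trial with probability $a_0/(a_0+a_1)$, and a \emph{heavy} trial otherwise.
\STATE Light: continue the input path by a fresh public Brownian motion. Cut it at the first mark for $\lambda=7\kappa^2/2$, using Algorithm 2.
\STATE Heavy: publicly draw $J$, geometric on $\{1,2,\dots\}$ with mean $8$. Continue the input path by $J$ successive calls of \textsc{Extend}$(2\kappa)$.
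\STATE In one scalar round, the server obtains $y=\kappa M_\tau+z$ for the proposed piece.
\STATE The server accepts with probability $e^{y-5}\one\{y\le5\}$ in a light trial, and $e^{3-y}\one\{y>3\}$ in a heavy trial.
\UNTIL{a piece is accepted}
\STATE Return the input path followed by the accepted piece.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm 2}

This algorithm finds the first mark on a given public continuation, although nobody knows $\|v_r\|$. It uses a \emph{variance coin}: from independent $\cN(0,V)$ samples with unknown $V\in(0,2]$, the server produces a bit of mean exactly $V/7$ (Lemma~\ref{lem-coin}). Below, all vectors $\Phi$ and $\Phi_t$ are fresh, public and standard Gaussian.

\emph{Version A.} Draw public Poisson candidates with intensity $7\lambda\beta_t^2$ on $(t-1,t]$, and examine them in order. For a candidate in step $t$, the devices repeatedly send $\langle u_{i,t},\Phi\rangle/\beta_t$. This gives samples of variance $V=1+\|u_t\|^2/\beta_t^2$. Return the first candidate whose variance coin equals one.

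\emph{Version B.} Fix an integer $\ell\ge2$ and let $\nu=e^{-\ell}$. Marks after time $T$ have a public intensity and need no communication, so suppose that $s<T$. For an interval $U\subset[s,T]$, let $a(U)=\lambda\int_U\|v_r\|^2dr$ and $U_t=U\cap(t-1,t]$. To \emph{probe} $U$, the devices send
\[
x_i=\sqrt{\lambda/\nu}\,\sum_t\sqrt{|U_t|}\,\langle u_{i,t},\Phi_t\rangle .
\]
The server obtains $\sqrt\nu\,y\sim\cN(0,a(U)+\nu)$. The algorithm has four steps.
\begin{enumerate}
\item Using the $\beta_t$, choose a grid $s=r_0<\dots<r_n=T$ with $a([r_{k-1},r_k])\le1$ and $n\le1+\lambda\sum_{t\le T}\beta_t^2$. To test $r_k$, average the squares of $C\ell$ probes of $[s,r_k]$, for a large constant $C$. Call $r_k$ high if the average exceeds $2\ell$, and low otherwise. Declare $r_0$ low. If $r_n$ is low, set $U=[s,T]$. Otherwise find by bisection a low $r_{k-1}$ and a high $r_k$, and set $U=[s,r_k]$.
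\item Draw a Poisson number of tokens with mean $14\ell$. Keep each token according to a variance coin, fed by probes of $U$ divided by $\sqrt{2\ell}$.
\item Move each kept token down a balanced binary tree whose leaves are the pieces $U_t$ of positive length. At a node, probe each child twice and move to the child with the larger sum of squares. At a leaf, place the token uniformly.
\item Return the earliest token. If there is none, return the first mark after $T$.
\end{enumerate}

\section{Communication Analysis}

From now on, $C$ denotes a universal constant whose value may change between occurrences. We need only one assumption on the reference method.

\begin{assumption}\label{as-bound}
There are known constants $\beta_t>0$ such that $\|u_{i,t}\|\le\beta_t$ for all devices, data and histories.
\end{assumption}

It holds under clipping, and for (\ref{sgd}) with Lipschitz losses. Define the \emph{budget}, the \emph{energy} and a logarithmic factor by
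\[
\cB=\frac12\sum_{t=1}^T\beta_t^2,\qquad
\cE=\frac12\,\E\Big[\sum_{t=1}^T\|u_t\|^2\,\Big|\,S\Big],\qquad
\Lambda=\ln\frac{3T(1+\cB)}{\delta}.
\]
The energy is the relative entropy of the trajectory with respect to pure noise. When $S$ is random, let $I=I(S;w)$, in nats. Then $I\le\E[\cE]\le\cB$.

\subsection{Exact Emulation}

\begin{theorem}\label{th-exact}
Under Assumption~\ref{as-bound}, version A is an exact emulation of cost at most $C(1+\cB)$. Every transmitted number satisfies $\E e^{|x_i|/2}\le8$, conditionally on the past at the start of its trial or coin sample.

Proof: See Appendix~\ref{app-exact}.
\end{theorem}

Receiver noise therefore causes no error, at bounded mean power. When $\cB\ll T$, there are far fewer rounds than training steps.

\subsection{Emulation at the Information Cost}

Averaged updates can be much smaller than their bounds, since local gradients cancel near a stationary point. Version B benefits from this without knowing $\cE$.

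\begin{theorem}\label{th-energy}
Let Assumption~\ref{as-bound} hold, and let $0<\delta<1$. For every $S$, version B with $\ell=\lceil C\Lambda\rceil$ is a $\delta$-emulation of cost at most $C(1+\cE)\Lambda^2$. This remains true when every transmitted number is rounded to $C\Lambda$ bits.

Proof: See Appendix~\ref{app-energy}.
\end{theorem}

The part of an update that can be predicted from the past also needs no communication. Removing it gives our main result.

\begin{theorem}\label{th-info}
Let Assumption~\ref{as-bound} hold. Let $S$ have any known distribution, with arbitrary dependence between devices.
\begin{enumerate}
\item[(a)] For $0<\delta<1$, there is a $\delta$-emulation with scalars of $C\Lambda$ bits whose cost, averaged over $S$, is at most
\[
C\,(1+I)\,\Lambda^2 .
\]
\item[(b)] Consider any $\delta$-emulation with $\delta\le1/(32\cB)$, not necessarily made of scalar rounds. Suppose its output is determined by the shared randomness and a binary transcript $b$, whose possible values are prefix-free given that randomness. Then
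\[
\ln2\cdot\E\big[|b|\one_{\cF^c}\big]\ge I-1 .
\]
\item[(c)] Fix any value of $S$, with energy $\cE$. Let $O\in\R^{d'\times d}$ have uniformly random orthonormal columns, known only to the devices. Consider the method in $\R^{d'}$ with updates $O\,u_{i,t}(S_i;O^Tw_1,\dots,O^Tw_{t-1})$. Its information $I(O;w)$ tends to $\cE$ as $d'\to\infty$.
\end{enumerate}

Proof: See Appendix~\ref{app-info}.
\end{theorem}

Parts (a) and (b) determine the number of scalar rounds up to $O(\Lambda^2)$. Part (b) applies even if the server knows all the data and has unlimited computing power. By part (c), the cost in Theorem~\ref{th-energy} is optimal up to the same factor for every problem placed in an unknown subspace of a large model. Taking $u_{i,t}=\beta_te_1$ gives $\cE=\cB$, so Theorem~\ref{th-exact} is optimal in the worst case up to a constant.

The Gaussian capacity formula gives $I\le\sum_t\frac d2\ln(1+\beta_t^2/d)$. Hence, up to logarithms, the emulation never needs more than the $dT$ channel uses of the reference method. The protocol in (a) uses posterior means, which may be hard to compute. Versions A and B need only elementary random sampling and at most $T$ inner products per device and round.

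\begin{corollary}\label{cor-zo}
Suppose that $u_{i,t}=\nabla f_i(\theta_{t-1},\xi_{i,t})/\sigma_t$, with public $\theta_{t-1}$ and $\sigma_t$, and that each $f_i(\cdot,\xi)$ is $L$-smooth. For any $\delta'>0$, every protocol in this paper can use two-point loss differences in place of derivatives. The cost bound is unchanged, and $\delta$ increases by at most $\delta'$.

Proof: See Appendix~\ref{app-energy}.
\end{corollary}

\section{Unknown Fading and Asynchronous Devices}\label{sec-blind}

In a \emph{blind round}, device $i$ sends a pilot $\sqrt P$ followed by $\sqrt P\,b_i$, with $b_i\in\{-1,1\}$. The pair arrives with an unknown offset $o_i\in\{0,\dots,D\}$. After taking real parts, the server has
\[
y_j=\sqrt P\sum_{i=1}^N h_i\big(\one\{j=o_i+1\}+b_i\one\{j=o_i+2\}\big)+n_j,\qquad j=1,\dots,D+2 .
\]
The offsets may change in every round, and may depend on the past and on the $b_i$. The downlink is as before.

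\begin{assumption}\label{as-fading}
Given the past, the symbols and the offsets, all $h_i$ and $n_j$ are independent, and $n_j\sim\cN(0,1)$. Moreover, $\E h_i=0$, $\E h_i^2=1$, and $\E e^{\gamma h_i}\le e^{c_h\gamma^2/2}$ for all real $\gamma$, with a known $c_h$.
\end{assumption}

The unit variance corresponds to compensating the large-scale gain, as in \cite{AND}. Rayleigh fading has $c_h=1$. The server computes
\begin{equation}\label{zeta}
\zeta=\frac1{NP}\Big(\sum_{j\text{ odd}}y_j\Big)\Big(\sum_{j\text{ even}}y_j\Big).
\end{equation}
For $D=0$ and $D=1$, these are the synchronous and asynchronous products of \cite{AND}. For any offset, a device puts its pilot in one factor and its data symbol in the other. Let $\chi=c_h+(D+2)/(NP)$.

\begin{theorem}\label{th-blind}
Let Assumptions~\ref{as-bound} and~\ref{as-fading} hold, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] There is a $\delta$-emulation whose cost in blind rounds is at most
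\[
C\chi^2(1+\cB)\ln^4\frac{3\chi(1+\cB)}{\delta}.
\]
\item[(b)] For any known distribution of $S$, there is a $\delta$-emulation whose average cost in blind rounds is at most $C\chi^2N^2(1+I)\Lambda^4$.
\end{enumerate}

Proof: See Appendix~\ref{app-blind}.
\end{theorem}

A blind round occupies $D+2$ slots. Once $NP\ge D+2$, the number of rounds in (a) is bounded independently of $N$, $d$, $T$ and $D$. By Theorem~\ref{th-info}, it is within logarithms of the worst-case optimum, even for protocols with perfect CSI and synchronization. For fixed $N$ and $\chi$, part (b) is within logarithms of the optimum for every data distribution. We do not claim that its dependence on $N$ is optimal.

\section{Examples}

We give three uses of the theorems. In the first two, $F=\frac1N\sum_iF_i$ is $L$-smooth, possibly nonconvex, and $\|\nabla F_i\|\le G$.

\emph{Stationary points.} Suppose that $F$ is twice continuously differentiable with $\operatorname{tr}\nabla^2F\le H$, where $H>0$. Let $\Delta=F(\theta_0)-\inf F$ and $0<\epsilon\le L\Delta$. Run (\ref{sgd}) with exact local gradients, $\eta=1/L$, $\sigma^2=\epsilon L/(2H)$ and $T=\lceil4L\Delta/\epsilon\rceil$. The descent inequality and the bound $\E F(x+rZ)\le F(x)+Hr^2/2$ give
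\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le\frac{2L\Delta}{T}+\frac{H\sigma^2}{L}\le\epsilon .
\]
Hence $\cE\le5H\Delta/\epsilon$ and $\cB\le5G^2H\Delta/\epsilon^2$. Up to logarithms, this recovers trace-dependent rates of the known type \cite{Yue,Peng}, and the rate $1/\sqrt K$ of \cite{AND} for arbitrary offsets.

\emph{Bayesian learning.} Suppose that $\pi\propto\exp(-F(\theta)-\|\theta\|^2/(2s^2))$ satisfies a log-Sobolev inequality, so that relative entropy decays as $e^{-2\alpha r}$ along its Langevin diffusion. By Gaussian concentration, the start $\cN(0,s^2I_d)$ has relative entropy at most $G^2s^2/2$. The diffusion is therefore within $\delta/2$ of $\pi$ in total variation at time $r=\alpha^{-1}\ln(2+Gs/\delta)$.

Its Euler scheme with step $\eta$ has $u_{i,t}=\sqrt{\eta/2}\,\nabla F_i$, so $\cB=G^2r/4$ for every $\eta$. The discretization error vanishes as $\eta\to0$, by the Girsanov argument of \cite{Dalalyan}, and removing it costs no communication. Thus $O(1+G^2\alpha^{-1}\ln(2+Gs/\delta))$ scalar rounds give a sample within $\delta$ of $\pi$. A comparable centralized query bound is known for convex $F$ \cite{GLL}. Theorem~\ref{th-blind} gives it over unknown fading, up to logarithms.

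\emph{Private training.} Suppose that $u_t$ is the average of $n$ per-record vectors, each clipped to norm $\beta_t$. The method is then $\mu$-Gaussian differentially private with $\mu^2=8\cB/n^2$ \cite{GDP}. By Theorem~\ref{th-exact}, it can be reproduced exactly in $O(1+n^2\mu^2)$ rounds, for any architecture and training length.

Suppose also that the records are independent given a population parameter $\Theta$, with a known joint law. Changing one record changes the trajectory by relative entropy at most $\mu^2/2$, so $I\le I(\Theta;w)+n\mu^2/2$. The cost in Theorem~\ref{th-info} is then governed by what is learned about the population, plus a term linear in $n$. The privacy guarantee covers the released trajectory. It does not cover the rejected trials.

\section{Conclusion}

Scalar exchanges can reproduce any FL method that averages bounded updates under Gaussian noise. The required number of rounds is, up to logarithms, the information that the trajectory carries about the data. For gradient methods on smooth losses, loss evaluations achieve the same bound as gradients. Unknown fading and timing offsets preserve the worst-case cost up to logarithms.

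Our constants are large, and we have not tested the protocols numerically. The theory also requires Gaussian noise in the reference method. It remains open to determine the cost of reproducing only the final model, and the best dependence on $N$ in Theorem~\ref{th-blind}(b).

\appendices

\section{Analysis of Algorithm 1}\label{app-exact}

In this appendix and the next, $S$ is fixed. We first compare the laws $\Pi(\kappa,\lambda)$. We then analyze Algorithm~\ref{alg1} with exact marks, and finally construct these marks.

\begin{lemma}\label{lem-seg}
Fix a path up to time $s$.
\begin{enumerate}
\item[(i)] If $\lambda+\kappa^2/2=\lambda'+\kappa'^2/2$, then
\[
\frac{d\Pi(\kappa',\lambda')}{d\Pi(\kappa,\lambda)}=\frac{\lambda'}{\lambda}\,e^{(\kappa'-\kappa)M_\tau}.
\]
\item[(ii)] Successive pieces of law $\Pi(\kappa,\lambda)$ form a path with drift $\kappa v$, cut at the points of a Poisson process of intensity $\lambda\|v_r\|^2$. Joining an independent geometric number of them, with mean $8$, gives $\Pi(\kappa,\lambda/8)$.
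\end{enumerate}
\end{lemma}

A trial has \emph{depth} $j$ if it belongs to a call with $\kappa=2^j$.

\begin{lemma}\label{lem-ext}
Suppose that Algorithm 2 returns marks with the exact law. Then the emulation stops almost surely and is exact. The expected number of trials of depth $j$ is at most
\begin{equation}\label{trials}
78\cdot2^{-j}\Big(1+6\cE+3\sum_{t\le T}p_t^2\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-coin}
From independent $\cN(0,V)$ samples with unknown $V\in(0,2]$, one can generate a bit of mean exactly $V/7$, using at most $C$ samples on average.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem-seg}}

Let $\E_\kappa$ refer to the continuation with drift $\kappa v$. The padding after $T$ gives $A_\infty=\infty$, so $\tau$ is finite. For any nonnegative function $g$ of a stopped path,
\begin{align*}
\int g\,d\Pi(\kappa,\lambda)
&\overset{(a)}{=}\int_s^\infty\E_\kappa\big[g(W_{[0,r]})\,\lambda\|v_r\|^2e^{-\lambda A_r}\big]\,dr\\
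&\overset{(b)}{=}\lambda\int_s^\infty\E_0\big[g(W_{[0,r]})\,\|v_r\|^2e^{\kappa M_r-(\lambda+\kappa^2/2)A_r}\big]\,dr .
\end{align*}
Here $(a)$ uses the density of $\tau$ given the path, and $(b)$ is Girsanov's formula for a bounded predictable drift. This proves (i).

For (ii), take a path with drift $\kappa v$ and independent exponential variables $X_1,X_2,\dots$ of mean one. Cut the path at the first times at which $\lambda A_r=X_1+\dots+X_k$, for $k\ge1$. By the strong Markov property of the driving Brownian motion, each piece has law $\Pi(\kappa,\lambda)$ given the previous ones. Finally, a geometric sum of the $X_k$, with $8$ terms on average, is exponential with mean $8$.

\subsection{Proof of Lemma~\ref{lem-ext}}

First assume that the recursive calls inside \textsc{Extend}$(\kappa)$ have law $\Pi(2\kappa,12\kappa^2)$. By Lemma~\ref{lem-seg}(ii), a heavy proposal has law $\Pi(2\kappa,3\kappa^2/2)$. A light proposal has law $\Pi(0,7\kappa^2/2)$. Let $\Pi=\Pi(\kappa,3\kappa^2)$ and $m=\kappa M_\tau$. These three laws satisfy the condition of Lemma~\ref{lem-seg}(i). The light and heavy proposals therefore have densities $\frac76e^{-m}$ and $\frac12e^m$ with respect to $\Pi$.

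Let $\Psi$ be the standard normal distribution function. Completing the square gives the acceptance probabilities
\begin{align*}
\E_z\big[e^{m+z-5}\one\{m+z\le5\}\big]&=e^{m-9/2}\,\Psi(4-m),\\
\E_z\big[e^{3-m-z}\one\{m+z>3\}\big]&=e^{7/2-m}\,\big(1-\Psi(4-m)\big).
\end{align*}
Consequently, the subprobability law of the piece accepted in one trial has density
\[
\frac{a_0\cdot\frac76e^{-9/2}\,\Psi(4-m)+a_1\cdot\frac12e^{7/2}\,(1-\Psi(4-m))}{a_0+a_1}=\frac1{a_0+a_1}
\]
with respect to $\Pi$. The call thus returns $\Pi$, after $a_0+a_1<78$ trials on average. By Wald's identity, it makes on average $a_1$ heavy trials and $8a_1<1/2$ direct recursive calls. These means do not depend on the input path.

To remove the initial assumption, replace all calls $k$ levels below a given call by ideal samplers. Backward induction shows that every call is then exact. The expected number of calls $j$ levels below is at most $2^{-j}$, for $j\le k$. The true and modified procedures coincide unless level $k$ is reached, which has probability at most $2^{-k}$. Letting $k\to\infty$ proves termination, exactness and the same bounds for the true procedure.

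By Lemma~\ref{lem-seg}(ii), the calls of depth zero produce a path with drift $v$, cut at Poisson points of intensity $3\|v_r\|^2$. The output therefore has the law (\ref{ref}). The expected number of these calls is
\[
1+3\,\E\int_0^T\|v_r\|^2dr=1+6\cE+3\sum_{t\le T}p_t^2 .
\]
Whether a call is made is decided before it starts. Summing conditional expectations over the calls gives (\ref{trials}).

\subsection{Proof of Lemma~\ref{lem-coin}}

For two samples $\xi_1,\xi_2$, the variable $(\xi_1^2+\xi_2^2)/2$ is exponential with mean $V$. It exceeds an independent exponential variable of mean $7$ with probability $q=V/(V+7)\le2/9$.

We use Huber's theorem \cite{Huber}. For known $c>1$ and $\epsilon>0$, there is an algorithm that turns independent bits of unknown mean $q\le(1-\epsilon)/c$ into a bit of mean exactly $cq$. It uses at most $9.5c/\epsilon$ input bits on average. Taking $c=2$ and $\epsilon=1/2$, we obtain bits of mean $2q$.

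Now draw $k\ge1$ with probability $2^{-k}$, and output the product of $k$ such bits. Its mean is $\sum_{k\ge1}q^k=V/7$.

\subsection{Proof of Theorem~\ref{th-exact}}

In version A, we have $\|v_r\|^2=\beta_t^2V$ with $V\in[1,2]$. The kept candidates therefore form a Poisson process of intensity $\lambda\|v_r\|^2$. Each candidate is kept with probability at least $1/7$, so a mark costs at most $C$ rounds on average. Since $6\cE+3\sum_{t\le T}p_t^2\le12\cB$, Lemma~\ref{lem-ext} gives exactness and the cost bound.

It remains to bound the transmitted numbers. In a coin sample, $x_i$ is centered Gaussian with variance at most one, so $\E e^{|x_i|/2}\le2e^{1/8}$.

In an acceptance round, $x_i=\kappa\int_s^\tau\langle(u_{i,\lceil r\rceil},0),dW_r\rangle$, and $\|u_{i,\lceil r\rceil}\|\le\|v_r\|$. For both types of proposal, $\kappa^2A_\tau\le2X/3$. Given $X$, the drift part of $x_i$ is at most $2\kappa^2A_\tau\le4X/3$ in absolute value. Its martingale part has quadratic variation at most $2X/3$. Hence
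\[
\E e^{\pm x_i/2}\le\E e^{2X/3+X/12}=4 ,
\]
which gives $\E e^{|x_i|/2}\le8$.

\section{Analysis of Algorithm 2}\label{app-energy}

We will repeatedly use the following \emph{replacement argument}. Suppose that the $k$th call of an ideal subroutine can be coupled with an implementation, given its input and the past. Suppose that their outputs agree outside a failure event of probability $\epsilon_k$. Let $c_k$ bound the expected number of rounds that the implementation uses until it ends or fails.

Run the ideal and implemented protocols together until the first failure. The probability of a failure is then at most $\E\sum_k\epsilon_k$. The expected number of rounds spent in these calls up to that time is at most $\E\sum_kc_k$. Both sums are over the ideal execution.

We also use that the total variation distance between $\cN(x,1)$ and $\cN(x',1)$ is at most $|x-x'|$.

\begin{lemma}\label{lem-mark}
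Let $\lambda=\frac72\cdot4^j$. For every continuation, version B can be coupled with an exact mark, with failure probability at most $C(j+T+\ln(1+\cB))e^{-\ell}$. It uses on average at most $C\ell\,(j+\ln(3T(1+\cB)))$ rounds until it ends or fails.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem-mark}}

\emph{Step 1.} The grid has $n\le1+7\cdot4^j\cB$ cells, so at most $2+\log_2n$ tests are made. By the chi-square tail bound, each average lies between $2/3$ and $4/3$ times its mean, except with probability $e^{-\ell}$. Declare a failure if one does not.

Otherwise, every high point has $a([s,r_k])\ge\frac32\ell-\nu\ge\ell$, and every low point has $a([s,r_k])\le3\ell$. It follows that $a(U)\le3\ell+1$, and that either $U=[s,T]$ or $a(U)\ge\ell$. Given $U$, an exact Poisson process on $U$ has a Poisson number of points with mean $a(U)$. They are placed independently with law $a(\cdot)/a(U)$.

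\emph{Step 2.} The samples have variance $(a(U)+\nu)/(2\ell)\le2$. The number of kept tokens is thus Poisson with mean $a(U)+\nu$. It can be coupled with the exact number, with error probability at most $\nu$.

\emph{Step 3.} Consider a node whose children have masses $a_L$ and $a_R$. The two sums of squares are independent exponential variables. A token therefore moves left with probability $(a_L+\nu)/(a_L+a_R+2\nu)$. When $a_L+a_R>0$, an exact point moves left with probability $a_L/(a_L+a_R)$. The difference is at most $\nu/(a_L+a_R)$.

The expected number of exact points that visit the node is $a_L+a_R$. Each of the fewer than $T$ internal nodes thus contributes at most $\nu$ to the coupling error. The intensity is constant on each leaf, so uniform placement there is exact.

\emph{Step 4.} If there has been no error, the returned mark is exact unless $U\ne[s,T]$ and $U$ contains no point. This has probability at most $e^{-\ell}$.

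Adding these errors gives the first bound. Step 1 uses at most $C\ell(2+\log_2n)$ rounds. Steps 2 and 3 use at most $C\ell(1+\log_2T)$ rounds on average. This gives the second bound.

\subsection{Proof of Theorem~\ref{th-energy}}

Apply the replacement argument to the marks, with Lemma~\ref{lem-mark} and the weights (\ref{trials}). Here $p_t=0$ for $t\le T$, and $\sum_j(1+j)2^{-j}$ is finite. The failure probability is at most
\[
C(1+\cB)\big(T+\ln(1+\cB)\big)e^{-\ell},
\]
and the expected number of rounds until termination or failure is at most $C(1+\cE)\ell\Lambda$. With $\ell=\lceil C\Lambda\rceil$ and a large enough constant, the first quantity is at most $\delta/3$. The second is at most $C(1+\cE)\Lambda^2$, and also at most $e^\ell$.

We now round the scalars. By (\ref{trials}), a depth larger than $\ell$ occurs with probability at most $\delta/3$. We count this as a failure. A number sent in a probe has second moment at most $2\lambda\cB/\nu$. In an acceptance round with an exact proposal, the martingale part of $x_i$ has variance at most $2\kappa^2\cB$, and its drift part is at most $4\kappa^2\cB$ in absolute value. At depths up to $\ell$, we therefore have
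\[
\E x_i^2\le C(1+\cB)^2\,16^\ell e^\ell\le e^{5\ell}.
\]
Clip each number to $[-e^{8\ell},e^{8\ell}]$ and round it to a multiple of $e^{-3\ell}$. This takes $C\Lambda$ bits. The mean absolute change is at most $e^{-8\ell}\E x_i^2+e^{-3\ell}\le2e^{-3\ell}$. A second use of the replacement argument adds at most $2e^{-2\ell}\le\delta/3$ to the failure probability.

\subsection{Proof of Corollary~\ref{cor-zo}}

For an $L$-smooth function $f$,
\[
\Big|\frac{f(\theta+\gamma\phi)-f(\theta-\gamma\phi)}{2\gamma}-\langle\nabla f(\theta),\phi\rangle\Big|\le\frac{L\gamma}{2}\|\phi\|^2 .
\]
The directions in (\ref{round}) are public. In scalar round $k$, the parties can therefore choose $\gamma$ so that each $x_i$ changes by at most $\delta'/(2k^2)$. These errors sum to less than $\delta'$, and the replacement argument applies. Where a protocol also clips or rounds $x_i$, our analysis uses only the absolute error in $x_i$, so the errors add.

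\section{The Information Cost}\label{app-info}

\subsection{Proof of Theorem~\ref{th-info}(a)}

The I-MMSE formula \cite{GSV} states the following. For a square-integrable vector $u$ and an independent standard Gaussian vector $Z$,
\[
I(u;u+Z)=\frac12\int_0^1\E\big\|u-\E[u\mid\sqrt\gamma\,u+Z]\big\|^2d\gamma .
\]
Define $m_t(\gamma)=\E\|u_t-\E[u_t\mid w_{<t},\sqrt\gamma\,u_t+Z]\|^2$. This function is nonincreasing, and $m_t(0)\le\beta_t^2$. Given $w_{<t}$, the vector $u_t$ is a function of $S$, and $w_t$ depends on $S$ only through it. The chain rule therefore gives
\begin{equation}\label{immse}
I=\sum_tI(u_t;w_t\mid w_{<t})=\frac12\sum_t\int_0^1m_t(\gamma)\,d\gamma .
\end{equation}

Let $q=\lceil\cB\rceil$. Split step $t$ into $q$ observations $\tilde w_{t,k}=u_t/\sqrt q+Z_{t,k}$ with independent standard Gaussian noises. Set $w_t=q^{-1/2}\sum_k\tilde w_{t,k}$, which preserves the law (\ref{ref}) for every $S$. Let
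\[
\hat u_{t,k}=\E\Big[u_t\,\Big|\,w_{<t},\ \sum_{j<k}\tilde w_{t,j}\Big].
\]
Bayes' formula defines this vector for all values of its arguments, and $\|\hat u_{t,k}\|\le\beta_t$.

Consider the reference method with $qT$ steps and updates $(u_{i,t}-\hat u_{t,k})/\sqrt q$. Its outputs are $\tilde w_{t,k}-\hat u_{t,k}/\sqrt q$. From them, all parties recover $\hat u$, $\tilde w$ and $w$ recursively. Its budget is $4\cB$, and its mean energy is
\[
\frac1{2q}\sum_t\sum_{k=0}^{q-1}m_t(k/q)
\overset{(a)}{\le}I+\frac1{2q}\sum_tm_t(0)\le I+1 .
\]
Here $(a)$ follows from (\ref{immse}) and the monotonicity of $m_t$. A scalar round for this method is a scalar round for the original one, up to a public constant. Its logarithmic factor is at most $C\Lambda$. Applying Theorem~\ref{th-energy} and averaging over $S$ proves (a).

\subsection{Proof of Theorem~\ref{th-info}(b)}

Let $P_0$ be the law of pure noise. Given $S$, the trajectory has density
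\[
L_S(w)=\exp\sum_t\Big(\langle u_t,w_t\rangle-\tfrac12\|u_t\|^2\Big)
\]
with respect to $P_0$. Put $\bar L(w)=\E_SL_S(w)$ and $\rho(S,w)=L_S(w)/\bar L(w)$. Then $\E\ln\rho(S,w)=I$, and $\E_S\rho(S,w')=1$ for each fixed $w'$.

Write the output as $g(R,b)$, where $R$ is the shared randomness. It equals $w$ on $\cF^c$. Therefore
\[
\E\big[\one_{\cF^c}2^{-|b|}\rho(S,w)\big]
\overset{(a)}{\le}\E_R\sum_{b'}2^{-|b'|}\,\E_S\rho\big(S,g(R,b')\big)\overset{(b)}{\le}1 .
\]
In $(a)$, we sum over all possible transcripts and use the independence of $R$ and $S$. Step $(b)$ is Kraft's inequality. Since $\ln x\le x/e$, it follows that
\begin{equation}\label{kraft}
\ln2\cdot\E\big[|b|\one_{\cF^c}\big]\ge I-\E[\one_\cF\ln\rho]-1/e .
\end{equation}

Let $S'$ be an independent copy of $S$, and let $u'_t$ be its averaged update along the same trajectory $w$. By Jensen's inequality,
\[
\ln\rho\le\E_{S'}\ln\frac{L_S(w)}{L_{S'}(w)}
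=\E_{S'}\sum_t\Big(\tfrac12\|u_t-u'_t\|^2+\langle u_t-u'_t,Z_t\rangle\Big)\le4\cB+Y,
\]
where $Y=\sum_t\langle u_t-\E_{S'}u'_t,Z_t\rangle$. This is a martingale sum with $\E Y^2\le8\cB$. By the Cauchy--Schwarz inequality,
\[
\E[\one_\cF\ln\rho]\le4\delta\cB+\sqrt{8\delta\cB}\le5/8 .
\]
Since $5/8+1/e<1$, inequality (\ref{kraft}) proves (b).

\subsection{Proof of Theorem~\ref{th-info}(c)}

Use the same notation, with $O$ in place of $S$. Given $O$, the sequence $(O^Tw_t)$ has the original law, so the energy is still $\cE$. By Jensen's inequality,
\[
0\le\cE-I(O;w)=\E_{P_0}[\bar L\ln\bar L]\le\ln\E_{P_0}\bar L^2 .
\]
Let $O'$ be an independent copy of $O$, and let $u^O_t$ and $u^{O'}_t$ be the two averaged updates. The product $L_OL_{O'}$ equals $\exp\sum_t\langle u_t^O,u_t^{O'}\rangle$ times the density of the method with updates $u_t^O+u_t^{O'}$. Hence
\[
\E_{P_0}\bar L^2\le\E\exp\big(2\cB\,\|O^TO'\|_{\rm op}\big).
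\]
We have $\|O^TO'\|_{\rm op}\le1$ and $\E\|O^TO'\|_F^2=d^2/d'$. The right side therefore tends to one, which proves (c).

\section{Unknown Fading and Asynchronous Devices}\label{app-blind}

We first show that (\ref{zeta}) is unbiased for all offsets. We then convert its error into Gaussian noise.

\begin{lemma}\label{lem-zeta}
Given the past, the symbols and the offsets,
\[
\E\zeta=\frac1N\sum_ib_i,\qquad \Pp(|\zeta|>r)\le4e^{-r/(2\chi)}\quad\text{for all }r>0 .
\]
\end{lemma}

\begin{lemma}\label{lem-gauss}
From independent signs with unknown mean $\mu\in[-1,1]$, one can generate an exact $\cN(\mu,1)$ sample, using at most $C$ signs on average.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem-zeta}}

The two sums in (\ref{zeta}) are $\sqrt P\sum_ih_ic_i+n$ and $\sqrt P\sum_ih_ic'_i+n'$. Here $(c_i,c'_i)$ is either $(1,b_i)$ or $(b_i,1)$, and $n,n'$ are independent centered Gaussian variables. Since $c_ic'_i=b_i$, the product has mean $P\sum_ib_i$.

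Each sum is sub-Gaussian with variance proxy at most $c_hNP+D+2=\chi NP$. If $|\zeta|>r$, one of them exceeds $\sqrt{rNP}$ in absolute value. A union bound gives the tail estimate.

\subsection{Proof of Lemma~\ref{lem-gauss}}

Propose $x$ with density proportional to $e^{-x^2/2+|x|}$. Read a Poisson number of signs with mean $2|x|$, and accept if all of them equal $\operatorname{sgn}x$. The acceptance probability is
\[
\exp\big(-|x|(1-\mu\operatorname{sgn}x)\big)=e^{\mu x-|x|}.
\]
An accepted value thus has law $\cN(\mu,1)$. A proposal is accepted with probability at least $1/(2\sqrt e)$, and it reads at most $C$ signs on average. Wald's identity completes the proof.

\subsection{Proof of Theorem~\ref{th-blind}}

For (a), we implement each scalar round of version A. Fix an integer $\ell\ge1$, and put $a=2\ell$ and $a'=\lceil2\chi\ell\rceil$. Let $x_i^c$ be $x_i$ clipped to $[-a,a]$, and let $\bar x^c=\frac1N\sum_ix_i^c$.

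In each blind round, device $i$ sends a fresh random sign $b_i$ of mean $x_i^c/a$. The server clips $\zeta$ to $[-a',a']$, and draws a sign whose mean is the clipped value divided by $a'$. By Lemma~\ref{lem-zeta}, its mean given the past differs from $\mu=\bar x^c/(aa')$ by at most
\[
\frac1{a'}\int_{a'}^\infty4e^{-r/(2\chi)}dr\le4e^{-\ell}.
\]
These signs can thus be coupled with independent signs of mean $\mu$, with error probability at most $2e^{-\ell}$ each.

By Lemma~\ref{lem-gauss}, the server generates $(aa')^2$ samples of $\cN(\mu,1)$ from the latter signs. Their sum divided by $aa'$ has law $\cN(\bar x^c,1)$. This takes at most $C\chi^2\ell^4$ blind rounds on average.

The law $\cN(\bar x^c,1)$ is within $\frac1N\sum_i|x_i-x_i^c|$ of the law of $y$ in (\ref{round}). By the moment bound in Theorem~\ref{th-exact}, this distance has conditional mean at most $\int_a^\infty8e^{-r/2}dr=16e^{-\ell}$. The replacement argument now gives a cost of at most $C\chi^2\ell^4(1+\cB)$, and a failure probability of at most $C\chi^2\ell^4(1+\cB)e^{-\ell}$. Taking $\ell=\lceil C\ln(3\chi(1+\cB)/\delta)\rceil$ proves (a).

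For (b), use the protocol of Theorem~\ref{th-info}(a) with error $\delta/2$. After a public shift and scaling, its scalars are nonnegative integers with $C\Lambda$ binary digits. For each digit position, every device sends its digit as a sign $b_i$ in $\lceil C\chi^2N^2\Lambda\rceil$ blind rounds.

By Lemma~\ref{lem-zeta}, the errors of the resulting values of $\zeta$ are sub-exponential martingale differences of scale $C\chi$. By Bernstein's inequality, their average is less than $1/N$ in absolute value, except with probability $e^{-C'\Lambda}$. The constant $C'$ can be made as large as desired. Since $\sum_ib_i$ has the parity of $N$, the server then recovers it exactly.

From these digit sums, the server computes the average of the scalars and adds $\cN(0,1)$ noise itself. The expected number of digit positions is at most $C(1+\cB)\Lambda^3$ for every $S$, and at most $C(1+I)\Lambda^3$ on average over $S$. The first bound makes the additional failure probability at most $\delta/2$. The second gives the stated cost.

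\end{document}
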